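\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\hg}{\widehat{\nabla}}

\title{Polyak--{\L}ojasiewicz Regret Bounds for Model-Based Reinforcement Learning via a Fixed Objective:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nan et al.\ (2025) support an online model-based reinforcement learning algorithm with two regret bounds, one for the policy and one for the dynamics model. Both assume smooth Lipschitz losses and a Polyak--{\L}ojasiewicz condition on a bounded set containing the iterates. We replace their two derivations by applications of one standard inequality for inexact gradient descent. To bound the model loss in episode $t$, we regard all updates so far as inexact steps on the buffer loss of episode $t$, so that no moving objective has to be tracked. For data distributions fixed in advance, as in the original, this proves the model bound in full and removes one of its two drift terms. We also recover the policy bound whenever an expectation identity used tacitly in the original holds, for example when the reference trajectory is deterministic. For random references the policy bound is false as stated, even with an exact model. We give a scalar counterexample and prove the general case with an explicit correction term.
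\end{abstract}

\section{Introduction}

A robot that learns on hardware can use each rollout twice: to fit a dynamics model, and to improve its policy with gradients computed from that model. \citet{Nan25} built an algorithm of this kind and ran it on an excavator and a soft arm. Their main theoretical result is a pair of regret bounds, derived separately under Polyak--{\L}ojasiewicz (PL) conditions.

The first bound concerns the policy, which is trained with step size $\eta$ and gradient errors $\delta_t$:
\begin{equation}
\E R_T\le O(\eta^{-1})+O(\eta T)+C\sqrt{T\,\E\sum_{t=0}^{T-1}\|\delta_t\|^2}.
\tag{P}\label{P}
\end{equation}
The second concerns the model, which is trained on a growing buffer with step size $\alpha$. If $\Delta_t$ is the total variation distance between the data distributions of episodes $t-1$ and $t$, then
\begin{equation}
\E\bar R_T\le C_0\sum_{t=1}^T\frac1t\sum_{i=2}^t(i-1)\Delta_i
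+\frac{C_1}{\alpha}\sum_{t=2}^T\Delta_t+C_2\alpha T+\frac{C_3}{\alpha}.
\tag{M}\label{M}
\end{equation}

The original proof of \eqref{M} follows the optimality gap of a changing objective. It splits that gap into five terms involving consecutive minimizers, solves a recursion driven by the drift of the buffer, and converts buffer drift into episode drift. A further four-term decomposition returns to the current episode. The proof of \eqref{P} is a second descent analysis with its own estimates.

\subsection{Contributions}

We show that the changing objective can be avoided. The buffer of episode $t-k$ lacks only a fraction $k/t$ of the buffer of episode $t$. The update made $k$ episodes ago is therefore a gradient step on the present buffer loss, with error $O(k/t)$. A PL descent inequality charges the square of this error and forgets it geometrically in $k$. The charges over all episodes add up to $O(1/\alpha)$, however the data drift. Model learning thus becomes an instance of inexact gradient descent, which is also what policy learning is.

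Under the assumptions of \citet{Nan25}, listed in Section~\ref{sec:method}, we obtain the following.
\begin{itemize}
\item Bound \eqref{M} holds with $C_1=0$ (Theorem~\ref{thm:model}).
\item Bound \eqref{P} holds up to one explicit term (Theorem~\ref{thm:policy}). That term vanishes whenever the expectation step of the original derivation is valid.
\item The term cannot be dropped in general. With random references and an exact model, the algorithm can have linear regret where \eqref{P} predicts $O(\sqrt T)$ (Proposition~\ref{prop:counter}). So we do not prove \eqref{P} in that generality, because it is false there.
\end{itemize}
Section~\ref{sec:related} credits the ingredients, Section~\ref{sec:method} contains the proofs, and Section~\ref{sec:counter} gives the counterexample. Section~\ref{sec:discussion} discusses a repair and the limits of the analysis.

\section{Related Work}\label{sec:related}

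\subsection{Gradient Descent with Errors}
Linear convergence under the PL condition goes back to \citet{Polyak63}; see also \citet{Karimi16}. Our Lemma~\ref{lem} is a preconditioned form of known descent inequalities, namely Lemma~2.1 of \citet{Friedlander12} and the biased stochastic version of \citet{Ajalloeian20}. We include its proof and claim no novelty for it.

The work closest to our argument is Section~3.1 of \citet{Friedlander12}. They treat the gradient of a growing sample as an inexact gradient of one strongly convex finite sum, and bound the error by the fraction of missing data. We borrow this idea. Our addition is to apply it with each prefix of the buffer in turn as the objective and to sum the results into a regret bound.

\subsection{Online Learning with a Changing Objective}
\citet{Kim21} and \citet{Pun23} analyze online gradient methods for time-varying PL losses. Like \citet{Nan25}, they pay in every round for the change of the loss and of its optimal value. Applied to a buffer, that route still needs an estimate of the buffer's drift; the Appendix carries it out for comparison. \citet{Abrar25} show that gradient descent follows the minimizer of a running average of losses within $O(1/t)$ without a drift assumption. This is the effect behind $C_1=0$. Their proof tracks the minimizers and assumes strong convexity, bounded minimizers and exact gradients. We know of no other proof written for \eqref{P} and \eqref{M} themselves.

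\subsection{Sample-Dependent Preconditioners}
A preconditioner computed from the same sample as the gradient is known to bias the update. See the counterexamples for Adam of \citet{Reddi18} and the discussion of \citet{Nayak26}. Section~\ref{sec:counter} exhibits this mechanism in the algorithm of \citet{Nan25}. It uses the observation that bounded iterates force the average update to vanish, as in \citet{Angelopoulos25}.

\section{Methodology}\label{sec:method}

\subsection{Problem Formulation}
The policy parameter $\phi$ and the model parameter $\theta$ range over bounded convex sets $\Phi$ and $\Theta$. As in the original analysis, the updates are not projected and the iterates are taken to remain in these sets. A differentiable function $f$ is \emph{$\beta$-smooth} if
\[
f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac{\beta}{2}\|w'-w\|^2
\]
throughout its domain. We write $\|\rho-\rho'\|_\TV=\sup_A|\rho(A)-\rho'(A)|$ and $x_+=\max\{x,0\}$.

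Episode $t$ draws a reference trajectory $r_t$ from a law $\mathcal D$, independently of the past, and runs the policy $\phi_t$ at cost $g(\phi_t;r_t)$. Let $G(\phi)=\E_{r\sim\mathcal D}\,g(\phi;r)$ and let $\phi^\star$ minimize $G$. The expected policy regret is
\[
\E R_T=\E\sum_{t=1}^T\big(g(\phi_t;r_t)-g(\phi^\star;r_t)\big)=\sum_{t=1}^T\big(\E G(\phi_t)-G(\phi^\star)\big).
\]

The transitions $z$ observed in episode $t\ge1$ have law $\nu_t$, and $\Delta_t=\|\nu_t-\nu_{t-1}\|_\TV$. For a prediction loss $\ell(\theta;z)$, define the buffer law, the buffer loss, and the excess loss under a law $\rho$:
\[
\bar\nu_t=\frac1t\sum_{i=1}^t\nu_i,\qquad
F_t(\theta)=\E_{z\sim\bar\nu_t}\ell(\theta;z),\qquad
\Ex(\rho,\theta)=\sup_{\theta'\in\Theta}\E_{z\sim\rho}\big[\ell(\theta;z)-\ell(\theta';z)\big].
\]
The model regret is $\bar R_T=\sum_{t=1}^T\Ex(\nu_t,\theta_t)$.

\subsection{Algorithm}
The two updates analyzed by \citet{Nan25} are
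\[
\phi_{t+1}=\phi_t-\eta\Lambda_t^{-1}\hg_t,\qquad
\theta_t=\theta_{t-1}-\alpha\big(\nabla F_t(\theta_{t-1})+\xi_t\big).
\]
Here $\hg_t$ is the model-based estimate of $\nabla g(\phi_t;r_t)$, and $\xi_t$ is mini-batch noise. Their preconditioner is
\begin{equation}\label{eq:precond}
\Lambda_t=\hg_t\hg_t^\top+\lambda J_tJ_t^\top+\epsilon I,
\end{equation}
where $J_t$ is the derivative of the episode's actions with respect to $\phi$ and $\lambda,\epsilon>0$. Theorem~\ref{thm:policy} uses only bounds on the eigenvalues of $\Lambda_t$.

\subsection{Theoretical Analysis}
Both learning problems are handled by the following inequality. The constant $f_*$ in it need not be the minimum of $f$.

\begin{lemma}\label{lem}
Let $f$ be $\beta$-smooth on a convex set $W$, with $\|\nabla f\|^2\ge2\mu(f-f_*)$ on $W$. Fix $w\in W$, a vector $v$, a symmetric matrix $\Lambda$ with $0\prec mI\preceq\Lambda\preceq MI$, and $0<\eta\le m/\beta$. Suppose that $w^+=w-\eta(\Lambda^{-1}v+\xi)$ lies in $W$, where $\E\xi=0$ and $\E\|\xi\|^2\le V$. Then, with $q=\eta\mu/M$,
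\[
\E f(w^+)-f_*\le(1-q)\big(f(w)-f_*\big)+\frac{\eta}{2m}\|v-\nabla f(w)\|^2+\frac{\beta\eta^2V}{2}.
\]
\end{lemma}

\begin{proof}
Put $a=\nabla f(w)$ and $|u|^2=u^\top\Lambda^{-1}u$. The step size condition gives $\beta\eta\|\Lambda^{-1}v\|^2\le|v|^2$. By smoothness,
\[
\E f(w^+)-f(w)-\frac{\beta\eta^2V}{2}
\le-\eta\,a^\top\Lambda^{-1}v+\frac\eta2|v|^2
=\frac\eta2|v-a|^2-\frac\eta2|a|^2 .
\]
Finally, $|v-a|^2\le\|v-a\|^2/m$ and $|a|^2\ge\|a\|^2/M\ge2\mu(f(w)-f_*)/M$.
\end{proof}

\subsubsection{Online Policy Learning}
The assumptions of \citet{Nan25} for the policy are:
\begin{itemize}
\item[(P1)] for every $r$, the cost $g(\cdot;r)$ is $\beta_g$-smooth and $\|\nabla g(\cdot;r)\|\le L_g$;
\item[(P2)] $\|\nabla g(\phi;r)\|^2\ge2\mu\big(g(\phi;r)-g(\phi^\star;r)\big)$ for all $\phi$ and $r$, where $\mu>0$;
\item[(P3)] $0\prec mI\preceq\Lambda_t\preceq MI$, $\ \E G(\phi_0)-G(\phi^\star)\le D$, and $0<\eta<M/(2\mu)$.
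\end{itemize}
Their gradient error is measured against an unindexed reference. To cover each way of reading it, let $r_t'$ be any reference with law $\mathcal D$ that is independent of $\phi_t$, and put
\[
\delta_t=\hg_t-\nabla g(\phi_t;r_t'),\qquad S_T=\E\sum_{t=0}^{T-1}\|\delta_t\|^2 .
\]
The intended choice is $r_t'=r_t$, for which an exact model gives $\delta_t=0$.

In passing from $g$ to $G$, the original derivation uses the identity
\begin{equation}\label{eq:identity}
\E g(\phi_{t+1};r_t')=\E G(\phi_{t+1}).
\end{equation}
This holds if the reference is deterministic. It also holds if $r_t'$ is a fresh draw independent of the run, although $\delta_t$ then includes sampling noise. It can fail for $r_t'=r_t$, since $\phi_{t+1}$ was trained on $r_t$. We keep the defect as
\[
\Gamma_T=\Big(\sum_{t=0}^{T-1}\E\big[G(\phi_{t+1})-g(\phi_{t+1};r_t')\big]\Big)_+ .
\]

\begin{theorem}\label{thm:policy}
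Under (P1)--(P3),
\begin{equation}\label{eq:policy}
\E R_T\le\frac{M(D+\Gamma_T)}{\mu\eta}+\frac{\beta_gL_g^2}{2\mu m}\,\eta T+\frac{L_g}{2\mu}\sqrt{\frac Mm}\,\sqrt{TS_T}.
\end{equation}
In particular, if \eqref{eq:identity} holds for all $t$, then $\Gamma_T=0$ and \eqref{P} holds.
\end{theorem}

\begin{proof}
By (P1) and (P2), $\E R_T\le L_g^2T/(2\mu)$. If $\eta>m/\beta_g$, this is at most the middle term of \eqref{eq:policy}. So let $\eta\le m/\beta_g$.

Apply Lemma~\ref{lem} pathwise to step $t$, with $f=g(\cdot;r_t')$, $f_*=g(\phi^\star;r_t')$, $v=\hg_t$ and $\xi=0$, and take expectations. Since $r_t'$ is independent of $\phi_t$, the gaps $y_t=\E G(\phi_t)-G(\phi^\star)\ge0$ satisfy
\[
y_{t+1}\le(1-q)y_t+\frac{\eta}{2m}\E\|\delta_t\|^2+\E\big[G(\phi_{t+1})-g(\phi_{t+1};r_t')\big],
\]
where $q=\eta\mu/M<1$. Sum over $0\le t<T$ and use $(1-q)\sum_{t<T}y_t\le D+(1-q)\E R_T$ to get
\begin{equation}\label{eq:policy2}
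\E R_T\le\frac{M(D+\Gamma_T)}{\mu\eta}+\frac{M}{2\mu m}S_T .
\end{equation}
Now combine this with $\E R_T\le L_g^2T/(2\mu)$, using $\min\{x,y+z\}\le y+\sqrt{xz}$ for $x,y,z\ge0$.
\end{proof}

\subsubsection{Online Model Learning}
The assumptions for the model are those used in the appendix of \citet{Nan25}:
\begin{itemize}
\item[(M1)] the sequence $\nu_1,\nu_2,\dots$ is fixed in advance;
\item[(M2)] $0\le\ell\le K$ and $\|\nabla_\theta\ell\|\le L$ (their loss is a squared error, Lipschitz on a compact set);
\item[(M3)] each $F_t$ is $\beta_\ell$-smooth and $\|\nabla F_t\|^2\ge\gamma(F_t-\inf_\Theta F_t)$, where $\gamma>0$;
\item[(M4)] given $\theta_{t-1}$, the noise $\xi_t$ has mean zero and second moment at most $\sigma^2/B$;
\item[(M5)] $0<\alpha\le1/\beta_\ell$ and $\alpha\gamma<2$.
\end{itemize}
The condition $\alpha\gamma<2$ follows from their requirements $\alpha\le1/\beta_\ell$ and $\alpha\gamma(1-\alpha\beta_\ell/2)<1$.

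\begin{theorem}\label{thm:model}
Under (M1)--(M5),
\begin{equation}\label{eq:model}
\E\bar R_T\le2K\sum_{t=1}^T\|\nu_t-\bar\nu_t\|_\TV+\frac{\beta_\ell\sigma^2}{\gamma B}\,\alpha T+\Big(\frac{2K}{\gamma}+\frac{8L^2}{\gamma^2}\Big)\frac1\alpha .
\end{equation}
In particular, \eqref{M} holds with $C_0=2K$ and $C_1=0$.
\end{theorem}

\begin{proof}
Fix $t$. For $0\le k<t$ we have $\bar\nu_t-\bar\nu_{t-k}=\frac1t\sum_{i=t-k+1}^t(\nu_i-\bar\nu_{t-k})$, so
\[
\|\nabla F_{t-k}-\nabla F_t\|\le2Lk/t\quad\text{on }\Theta .
\]
Apply Lemma~\ref{lem} to each step $s=1,\dots,t$, conditionally on $\theta_{s-1}$ and \emph{always with the same function} $f=F_t$. Here $f_*=\inf F_t$, $v=\nabla F_s(\theta_{s-1})$, $\Lambda=I$, $m=M=1$ and $q=\alpha\gamma/2$. Chaining the $t$ inequalities, with $k=t-s$, gives
\[
\E\,\Ex(\bar\nu_t,\theta_t)\le(1-q)^tK+2\alpha L^2\sum_{k=1}^{t-1}(1-q)^k\frac{k^2}{t^2}+\frac{\beta_\ell\sigma^2}{\gamma B}\,\alpha .
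\]
Sum over $t$. Since $\sum_{t>k}k^2/t^2\le k$ and $\sum_{k\ge1}k(1-q)^k\le q^{-2}$,
\[
\sum_{t=1}^T\E\,\Ex(\bar\nu_t,\theta_t)\le\frac Kq+\frac{2\alpha L^2}{q^2}+\frac{\beta_\ell\sigma^2}{\gamma B}\,\alpha T .
\]
The integrand in the definition of $\Ex$ lies in $[-K,K]$, so
\begin{equation}\label{eq:tv}
\Ex(\rho,\theta)\le\Ex(\rho',\theta)+2K\|\rho-\rho'\|_\TV .
\end{equation}
Taking $\rho=\nu_t$ and $\rho'=\bar\nu_t$ proves \eqref{eq:model}. Bound \eqref{M} follows from the identity $\nu_t-\bar\nu_t=\frac1t\sum_{i=2}^t(i-1)(\nu_i-\nu_{i-1})$.
\end{proof}

\subsubsection{Summary}
Take $\eta$ and $\alpha$ of order $T^{-1/2}$, with $T$ large. Under (P1)--(P3) and \eqref{eq:identity}, the policy regret is $O(\sqrt T+S_T)$ by \eqref{eq:policy2}. Under (M1)--(M5), the model regret is $O(\sqrt T+\sum_t\|\nu_t-\bar\nu_t\|_\TV)$. It is therefore sublinear whenever $\nu_t$ converges in total variation, at any speed.

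The term removed from \eqref{M} can be large. If $\nu_t$ is a two-point law with weights $\frac12\pm(-1)^t/(2\sqrt t)$, then $\alpha^{-1}\sum_t\Delta_t$ has order $T$, whereas the right side of \eqref{eq:model} is $O(\sqrt T)$.

\subsubsection{Remarks}
The constant in \eqref{P} is printed in \citet{Nan25} as $C=\eta L_gM/(2\mu m)$. The factor $\eta$ is a misprint. It cancels in their preceding estimate, and with it \eqref{P} would give $O(\sqrt T)$ regret to a policy that never moves ($\hg_t\equiv0$). Their calculation yields $C=L_gM/(2\mu m)$, and the constant in \eqref{eq:policy} is no larger.

The constants in \eqref{M} are left unspecified in the original statement, but its proof produces values that do not involve $L$. Our $C_3$ does involve $L$. So that nothing is lost, the Appendix recovers those explicit values too. It is not needed for Theorem~\ref{thm:model}.

\section{Counterexample}\label{sec:counter}

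\begin{proposition}\label{prop:counter}
There is a scalar control problem with preconditioner \eqref{eq:precond} and exact gradients $\hg_t=\nabla g(\phi_t;r_t)$ such that, for every $0<\eta<1$ and every $\phi_0\in\Phi$, conditions (P1)--(P3) hold and
\[
\E R_T\ge\frac T2\Big(\frac3{65}-\frac1{\eta T}\Big)_+^2 .
\]
Hence \eqref{P} with $r_t'=r_t$ is false in general: for $\eta=T^{-1/2}$ it would give $\E R_T=O(\sqrt T)$.
\end{proposition}

\begin{proof}
Take the dynamics $x_{\tau+1}=u_\tau$ on $[0,1]$, the horizon $2$, and the constant policy $u_\tau=\phi\in\Phi=[0,1]$. The reference is constant during an episode, with value $r\sim\mathrm{Bernoulli}(1/3)$, and $x_0=r$. With stage cost $\frac12(x_\tau-r)^2$ for $\tau=0,1$,
\[
g(\phi;r)=\tfrac12(\phi-r)^2,\qquad\phi^\star=\tfrac13,\qquad G(\phi)-G(\phi^\star)=\tfrac12\big(\phi-\tfrac13\big)^2 .
\]
The exact model gives $\hg_t=\phi_t-r_t$. The scalar $J_tJ_t^\top$ is constant, so we can choose $\lambda,\epsilon>0$ such that $\Lambda_t=1+(\phi_t-r_t)^2$. The update is then
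\[
\phi_{t+1}=\phi_t-\eta\,h(\phi_t-r_t),\qquad h(u)=\frac{u}{1+u^2}.
\]
This is a convex combination of $\phi_t$ and $r_t$, so it stays in $\Phi$. Conditions (P1)--(P3) hold with $\beta_g=L_g=\mu=m=D=1$ and $M=2$.

The mean update $\bar h(\phi)=\frac23h(\phi)+\frac13h(\phi-1)$ is $1$-Lipschitz, and $\bar h(\frac13)=\frac15-\frac2{13}=\frac3{65}$. Therefore
\[
1\ge\E[\phi_1-\phi_{T+1}]=\eta\sum_{t=1}^T\E\bar h(\phi_t)\ge\eta\sum_{t=1}^T\Big(\frac3{65}-\E\big|\phi_t-\tfrac13\big|\Big).
\]
So the average of $\E|\phi_t-\frac13|$ over $1\le t\le T$ is at least $\frac3{65}-\frac1{\eta T}$. Jensen's inequality finishes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{A Repair for Random References}
In the counterexample, $\Lambda_t$ depends on $r_t$. If this dependence is removed and the mean cost is PL, the same lemma gives \eqref{P} with its intended meaning.

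\begin{proposition}
Assume (P1)--(P3) and $\|\hg_t\|\le L_g$. Assume also that $\Lambda_t$ is determined by the history $\mathcal H_t$ before episode $t$, and that $\|\nabla G\|^2\ge2\mu(G-G(\phi^\star))$ on $\Phi$. Then \eqref{P} holds with $r_t'=r_t$ and $C=\frac{L_g}{2\mu}\sqrt{M/m}$.
\end{proposition}

\begin{proof}
As in Theorem~\ref{thm:policy}, we may assume $\eta\le m/\beta_g$. Apply Lemma~\ref{lem} conditionally on $\mathcal H_t$, with $f=G$, $f_*=G(\phi^\star)$, $v=\E[\hg_t\mid\mathcal H_t]$, $\xi=\Lambda_t^{-1}(\hg_t-v)$ and $V=L_g^2/m^2$. Then $v-\nabla G(\phi_t)=\E[\delta_t\mid\mathcal H_t]$. Jensen's inequality and the summation leading to \eqref{eq:policy2} give
\[
\E R_T\le\frac{MD}{\mu\eta}+\frac{\beta_gML_g^2}{2\mu m^2}\,\eta T+\frac{M}{2\mu m}S_T .
\]
Combine this with $\E R_T\le L_g^2T/(2\mu)$ as before.
\end{proof}

\subsection{Limitations}
Like \citet{Nan25}, we treat the two learning problems separately. We do not bound $\delta_t$ by the prediction loss or $\Delta_t$ by the policy step, and we make no claim about joint convergence. Assumption (M1) is where this separation enters our proof: it ensures that $F_t$ does not depend on the noise of earlier updates. The PL conditions and the confinement of the iterates are assumed, and we do not verify them for neural networks.

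\section{Conclusion}
Training on a growing buffer is inexact gradient descent on any later buffer loss. Under the assumptions of \citet{Nan25}, this observation and one descent inequality prove their model regret bound without its $\alpha^{-1}\sum_t\Delta_t$ term. The same inequality proves their policy regret bound when \eqref{eq:identity} holds, and a corrected bound otherwise.

\section*{Appendix}
\subsection*{The explicit constants of the original model bound}
Assume (M1)--(M5), and put $Y_t=\E\,\Ex(\bar\nu_t,\theta_t)\ge0$. The appendix of \citet{Nan25} arrives at \eqref{M} with
\[
C_0=4K,\qquad C_1=\frac{16K}{\gamma},\qquad C_2=\frac{\beta_\ell\sigma^2}{\gamma B},\qquad C_3=\frac{2Y_1}{\gamma}.
\]
We recover these values by the tracking argument of \citet{Kim21}, \citet{Pun23} and \citet{Nan25}.

Let $d_t=\|\nu_t-\bar\nu_t\|_\TV$, $s_t=\|\bar\nu_t-\bar\nu_{t-1}\|_\TV$ and $q=\alpha\gamma/2$. For $t\ge2$, Lemma~\ref{lem} applied to step $t$ with $f=F_t$, followed by \eqref{eq:tv}, gives
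\[
Y_t\le(1-q)Y_{t-1}+2Ks_t+\frac{\beta_\ell\alpha^2\sigma^2}{2B}.
\]
Because $\bar\nu_t$ lies on the segment from $\bar\nu_{t-1}$ to $\nu_t$,
\[
s_t+d_t=\|\nu_t-\bar\nu_{t-1}\|_\TV\le\Delta_t+d_{t-1}.
\]
As $d_1=0$, this telescopes to $\sum_{t=2}^Ts_t\le\sum_{t=2}^T\Delta_t$. Summing the recursion for $Y_t$, dividing by $q$, and using \eqref{eq:tv} once more yields
\[
\E\bar R_T\le2K\sum_{t=1}^Td_t+\frac{4K}{\alpha\gamma}\sum_{t=2}^T\Delta_t+\frac{\beta_\ell\sigma^2}{\gamma B}\,\alpha T+\frac{2Y_1}{\alpha\gamma}.
\]
Since $d_t\le\frac1t\sum_{i=2}^t(i-1)\Delta_i$, each term is at most its counterpart in the original bound.

\end{document}
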